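\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Analytic dependence on the Hurst parameter\\ for the maximum of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the expected maximum on $[0,1]$ of the fractional Brownian motion is a real-analytic function of the Hurst parameter $H\in(0,1)$. The same holds, uniformly, for maxima over all closed subsets of $[0,1]$ containing zero, so the discrete approximations converge together with all their derivatives in $H$. For the whole interval, with a linear drift allowed, the joint density of the maximum and its location is analytic in its arguments, the drift and $H$. In particular, the expansions of these quantities around the Brownian motion have positive radii of convergence. In contrast, the probability that the maximum over a generic closed set containing zero stays below a given positive level is nowhere analytic in $H$. The analyticity results are proved for a class of self-similar Gaussian processes with holomorphic covariances and a spectral lower bound, which includes the sub-fractional and bi-fractional Brownian motions.
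\end{abstract}

\section{Introduction}

Let $B^H=(B^H_t)_{t\ge0}$ be the fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$, that is, the continuous zero-mean Gaussian process with $B_0^H=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. We ask what kind of function of $H$ the expected maximum
\[
f(H):=\E\max_{0\le t\le1}B^H_t
\]
is. We ask the same about its discrete approximation $f(H,n):=\E\max_{0\le i\le n}B^H_{i/n}$ and about the distribution of the maximum.

The only known value of $f$ on $(0,1)$ is $f(1/2)=\sqrt{2/\pi}$. Borovkov, Mishura, Novikov and Zhitlukhin \cite{BMNZ} showed that $f$ is continuous and has order $H^{-1/2}$, and that
\begin{equation}\label{rate}
0\le\Delta_n(H):=f(H)-f(H,n)\le Cn^{-H}\sqrt{\ln n},\qquad n\ge2^{1/H},
\end{equation}
with an absolute constant $C$; see also \cite{BMNZ2}. In the absence of a formula, it is natural to expand around the solvable case $H=1/2$. Physicists have done this by formal path integral methods for the laws of the maximum and of its location \cite{WMR,DW1,DW2,SW}. Their first terms agree well with simulations, even far from $H=1/2$.

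It is not clear that such series converge, or even that their coefficients exist. The laws of $B^H$ for different $H$ are mutually singular, and the maximum is not a smooth functional. Each $f(H,n)$ is a finite-dimensional Gaussian integral. But an imaginary part of $H$ of order $1/\ln n$ already makes the ``variance'' $n^{-2H}$ of an increment negative, so direct continuation gives nothing as $n\to\infty$.

Our main results show that $f$ is real-analytic on $(0,1)$. Moreover, for any $\eta>0$ and any compact subset of $(0,1)$ there is a $C$ such that, on this subset,
\begin{equation}\label{main}
|f^{(k)}(H)|\le C^{k+1}k!,\qquad |\Delta_n^{(k)}(H)|\le C^{k+1}k!\,n^{-H+\eta},\qquad k\ge0,\ n\ge1 .
\end{equation}
Analyticity holds for the whole law as well. If $M$ is the maximum of $B^H_t-at$ on $[0,1]$ and $\tau$ is its location, then
\[
\P(M\in dx,\ \tau\in dt)=p(x,t;H,a)\,dx\,dt,
\]
where $p$ is real-analytic on $(0,\infty)\times(0,1)\times(0,1)\times\R$. Both marginal densities are analytic too. Thus the Taylor series of all these quantities at $H=1/2$ converge to them near that point. We do not estimate the radii of convergence, and we do not verify the coefficients computed in the physics literature.

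Moments and distribution functions behave differently. The moments of $\max_{t\in F}B^H_t$ are analytic in $H$ for every closed set $F\subset[0,1]$ containing zero. Yet for a fixed $x>0$ and a generic such $F$, in the sense of Baire category, $\P(\max_{t\in F}B^H_t\le x)$ is nowhere analytic in $H$.

The closest earlier result is due to Bisewski, D\c{e}bicki and Rolski \cite{BDR}. They found the first derivatives at $H=1/2$ of several functionals of the supremum, including $f'(1/2)=-2\sqrt{2/\pi}$. A first derivative at the same point is obtained for Pickands' constant in \cite{DHR}. Richard and Talay \cite{RT} estimated how fast Laplace transforms of first passage times approach their Brownian values as $H\to1/2$. For fixed $H$, Lanjri Zadi and Nualart \cite{LN} proved that the maximum of the fBm has an infinitely differentiable density on $(0,\infty)$. We know of no published proof that $f$ has derivatives of all orders at any point.

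The scheme of our proof comes from percolation theory. There analyticity is obtained by summing over finite clusters whose size has an exponential tail \cite{Kesten,HH}, sometimes with the help of inclusion--exclusion \cite{GP}. Our cluster is the tree of dyadic intervals on which the path comes close to the boundary. Adaptive bisection algorithms explore similar trees \cite{WW}. Two steps make the scheme work here. The first is an exponential bound for the size of the tree, obtained from Cameron--Martin shifts with disjoint images. The second is to observe the path with independent noise at every scale. The probability of each tree then becomes a series of Gaussian integrals over regions that do not depend on $H$. All these integrals continue to the same complex neighbourhood.

Section~\ref{s:core} contains a general theorem on non-crossing probabilities. Section~\ref{s:stat} verifies its hypothesis for time-changed stationary processes. Expected maxima and their discrete approximations are treated in Section~\ref{s:mean}, and distributions in Section~\ref{s:law}. In Section~\ref{s:ex} we check our conditions for the fBm and two related families. The Appendix states the classical facts that we use.

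\section{Analyticity of non-crossing probabilities}\label{s:core}

Let $\Theta\subset\R^d$ be open, let $H:\Theta\to(0,1)$ be real-analytic, and put $\lambda:=2^{H}$. Fix $\theta_0\in\Theta$ and set
\[
D_\rho:=\{z\in\mathbb{C}^d:\ \max_i|z_i-\theta_{0,i}|<\rho\}.
\]
The letter $\theta$ always denotes a real point. We only consider $\rho$ so small that the real points of $D_\rho$ lie in $\Theta$ and $H$ is holomorphic and bounded in $D_\rho$, with $\Re H$ bounded away from $0$ and $1$. A function of $\theta$ \emph{extends to} $D_\rho$ if it agrees at the real points with a function holomorphic in $D_\rho$. We write $\|\cdot\|$ for the Euclidean norm of an array and for the corresponding operator norm.

Let $\ell\ge1$ be an integer. The \emph{level} $j(t)$ of a dyadic point $t\in[0,\ell]$ is the least $j\ge0$ with $2^jt\in\mathbb{Z}$. The normalized Faber--Schauder coefficients of a function $u$ are
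\[
S_zu(t):=\lambda(z)^{j(t)}\,\nabla_tu,\qquad
\nabla_tu:=\begin{cases}u(t),&j(t)=0,\\
u(t)-\frac12u(t-2^{-j(t)})-\frac12u(t+2^{-j(t)}),&j(t)\ge1.\end{cases}
\]
Consider continuous zero-mean Gaussian processes $X^\theta$ and continuous boundaries $b_z$ on $[0,\ell]$ that satisfy the following conditions.
\begin{itemize}
\item[(A)] The entries of the covariance matrix $\Sigma_\theta$ of $S_\theta X^\theta$ extend to $D_\rho$, and $\|\Sigma_z\|\le C_0$ there. Moreover, $\Sigma_{\theta_0}\ge C_0^{-1}$ as a quadratic form.
\item[(B)] For each $t$, the value $b_z(t)$ is holomorphic in $z\in D_\rho$ and real for real $z$. Moreover, $\|S_zb_z\|\le\beta$ in $D_\rho$.
\end{itemize}

\begin{theorem}\label{t:core}
Assume {\rm(A)} and {\rm(B)}. There exist $\rho_1>0$ and $C<\infty$, depending only on $H(\cdot)$, $\theta_0$, $\rho$ and $C_0$, such that for every closed $F\subset[0,\ell]$ the function
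\[
\theta\mapsto\P\bigl(X^\theta_t\le b_\theta(t)\ \text{for all }t\in F\bigr)
\]
extends to $D_{\rho_1}$ and is bounded there in modulus by $e^{C(\ell+\beta^2)}$.
\end{theorem}

\begin{remark}
The radius $\rho_1$ does not depend on $F$, $\ell$ or $\beta$. Together with the form of the bound, this will let us pass to unbounded time intervals and integrate over the height of the boundary.
\end{remark}

The proof needs four lemmas. In this section, $c$ and $C$ denote positive constants with the dependence allowed in the theorem, and $m:=\ell+\beta^2$. Cauchy's estimates give $\|\Sigma_z-\Sigma_{\theta_0}\|\le C\|z-\theta_0\|$. After decreasing $\rho$, we may therefore assume that $\Sigma_\theta\ge(2C_0)^{-1}$ for all real $\theta\in D_\rho$. Probability estimates will be uniform in such $\theta$, which we often omit from the notation. We may assume that $F$ is not empty.

By an \emph{interval} we mean a dyadic interval $I=[k2^{-j},(k+1)2^{-j}]\subset[0,\ell]$, $j\ge0$, that meets $F$. Its level is $j$, and its children are the intervals of level $j+1$ contained in it. There are one or two of them. Intervals of level $0$ are \emph{roots}. A \emph{forest} is a set of intervals that contains the parent of each of its non-root elements. Its \emph{leaves} are the elements with no child in it. A breadth-first search encodes a forest of $n$ elements on $k$ possible roots by at most $k+2n$ binary decisions. Hence
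\begin{equation}\label{count}
\text{the number of such forests is at most }2^k4^n .
\end{equation}
Put
\[
u:=b-X,\qquad \Omega_+:=\{u\ge0\text{ on }F\},\qquad u_I:=\lambda^j\min_{I\cap F}u\quad\text{for $I$ of level $j$}.
\]

The first lemma shows that a path which stays below the boundary seldom comes close to it.

\begin{lemma}\label{l:near}
Let $K'>0$ and let $\cN$ be the forest $\{I:u_I\le K'\}$. Then, with $c$ depending also on $K'$,
\[
\P(\Omega_+,\ |\cN|\ge n)\le2^{\ell+1}e^{-cn},\qquad n\ge1.
\]
In particular, $\P(\min_Fu=0)=0$.
\end{lemma}

\begin{proof}
For $I$ of level $j$, let $h_I$ be the function that is linear between consecutive points of $2^{-j}\mathbb{Z}$, equals $2K'\lambda^{-j}$ at the endpoints of $I$, and vanishes at the other points of this grid. Then $Sh_I(t)=0$ for $j(t)>j$. For $j(t)=i\le j$ we have $|Sh_I(t)|\le2K'\lambda^{i-j}$, and $Sh_I(t)=0$ unless one of $t$, $t\pm2^{-i}$ is an endpoint of $I$. So the matrix $(Sh_I(t))_{I,t}$ has bounded absolute row and column sums. By Schur's test, $h_A:=\sum_{I\in A}h_I$ satisfies $\|Sh_A\|^2\le C|A|$ for every finite set $A$ of intervals.

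Set $\xi_I:=\langle\Sigma^{-1}Sh_I,SX\rangle$, where the series converges in $L_2$. The continuous function $t\mapsto\E\xi_IX_t$ has the same Faber--Schauder coefficients as $h_I$, so it equals $h_I$. Also,
\begin{equation}\label{xi}
\E\Bigl(\sum_{I\in A}\xi_I\Bigr)^2=\langle\Sigma^{-1}Sh_A,Sh_A\rangle\le C|A| .
\end{equation}

Choose $q$ with $\sum_{i\ge1}\lambda^{-qi}\le1/3$. Divide the intervals into $2q$ classes according to $j\bmod q$ and $k\bmod2$, and fix a class $\mathcal{C}$. For a finite $A\subset\mathcal{C}$, let $E_A$ be the set of paths for which $\Omega_+$ holds and $A\subset\cN$. We claim that the sets $E_A+h_A$ are pairwise disjoint.

Suppose that $x+h_A=x'+h_{A'}$ with $x\in E_A$, $x'\in E_{A'}$ and $A\ne A'$. Take an interval $I$ of the least level $j$ in the symmetric difference of $A$ and $A'$, say $I\in A$. The functions $h_J$ for the other $J\in\mathcal{C}$ of level $j$ vanish on $I$. Those for the $J\in\mathcal{C}$ of any one level $i$ sum to at most $2K'\lambda^{-i}$. Hence $x'-x=h_A-h_{A'}\ge\frac43K'\lambda^{-j}$ on $I$. But $b-x\le K'\lambda^{-j}$ at some point of $I\cap F$. At that point $x'>b$, contrary to $x'\in E_{A'}$.

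Now the Cameron--Martin formula (Proposition~\ref{p:CM}) and \eqref{xi} give
\[
1\ge\sum_A\P(X\in E_A+h_A)\ge\E\Bigl[\I_{\Omega_+}\prod_{I\in\cN\cap\mathcal{C}}(1+e^{-\xi_I-C})\Bigr].
\]
By H\"older's inequality over the classes,
\begin{equation}\label{prod}
\E\Bigl[\I_{\Omega_+}\prod_{I\in\cN}(1+e^{-\xi_I-C})^{1/(2q)}\Bigr]\le1 .
\end{equation}
By \eqref{count} and \eqref{xi}, outside an event of probability at most $2^\ell e^{-n}$, every forest $T$ of size $n$ has $\sum_{I\in T}\xi_I\le Cn$. If $|\cN|\ge n$, then $\cN$ contains a forest of size $n$. Since $y\mapsto\ln(1+e^{-y})$ is convex and decreasing, the product in \eqref{prod} is then at least $e^{cn}$. Markov's inequality gives the stated bound. The last claim follows because $\cN$ is infinite when $\min_Fu=0$.
\end{proof}

Next we add the noise. A \emph{node} is a pair $(j,t)$ with $j\ge0$ and $t\in2^{-j}\mathbb{Z}\cap[0,\ell]$. It is \emph{new} if $j=j(t)$ and \emph{old} otherwise. Let $\zeta_{j,t}$ be independent standard normal variables, independent of $X$, and put
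\[
Y_{j,t}:=\lambda^ju(t)+\zeta_{j,t}.
\]
Define a matrix $L=L_\theta$ and an array $G=LY$ by $G_{0,t}:=Y_{0,t}$ and, for $j\ge1$,
\[
G_{j,t}:=\begin{cases}Y_{j,t}-\lambda Y_{j-1,t}&\text{at old nodes},\\
Y_{j,t}-\frac\lambda2\bigl(Y_{j-1,t-2^{-j}}+Y_{j-1,t+2^{-j}}\bigr)&\text{at new nodes}.\end{cases}
\]
Then $G=\iota Su+L\zeta$, where $\iota$ places the coefficient with index $t$ at the new node $(j(t),t)$ and zeros at the old nodes. So the mean and covariance of $G$ are
\[
\mu_\theta=\iota S_\theta b_\theta,\qquad Q_\theta=\iota\Sigma_\theta\iota^\top+L_\theta L_\theta^\top .
\]
All these objects extend to $D_\rho$, with $\|\mu_z\|\le\beta$ and $\|L_z\|+\|Q_z\|\le C$.

\begin{lemma}\label{l:Q}
One has $Q_\theta\ge c$.
\end{lemma}

\begin{proof}
Let $a$ be a finitely supported array, and let $a'$ and $a''$ be its restrictions to the new and the old nodes. Omitting the terms outside $[0,\ell]$, we have
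\[
(L^\top a)_{j,t}=a_{j,t}-\lambda a_{j+1,t}-\tfrac\lambda2\bigl(a_{j+1,t-2^{-j-1}}+a_{j+1,t+2^{-j-1}}\bigr).
\]
The last two nodes are new, and $(j+1,t)$ runs through all the old nodes. Hence $\lambda\|a''\|\le\|a\|+\|L^\top a\|+\lambda\|a'\|$, and so
\[
(1-\lambda^{-1})\|a\|\le\|L^\top a\|+2\|a'\|.
\]
The claim follows because $\langle Qa,a\rangle\ge c\|a'\|^2+\|L^\top a\|^2$.
\end{proof}

The nodes of an interval $I=[s,t]$ of level $j$ are $(j,s)$ and $(j,t)$. Let $Y_I$ be the affine function on $I$ with endpoint values $Y_{j,s}$ and $Y_{j,t}$, and set
\[
W_I:=\min_{I\cap F}Y_I,\qquad g_I:=\max\{|G_{j,s}|,|G_{j,t}|\}.
\]
For a root, $\max_I|Y_I|=g_I$. For a child $J$ of $I$,
\begin{equation}\label{step}
\max_J|Y_J-\lambda Y_I|=g_J .
\end{equation}
Consequently,
\begin{align}
\lambda W_I&\le W_J+g_J\quad\text{for every child $J$ of $I$},\label{W1}\\
\lambda W_I&\ge W_J-g_J\quad\text{for at least one child $J$ of $I$}.\label{W2}
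\end{align}
Let $V(T)$ be the set of nodes of the intervals of a forest $T$. The values of $G$ on $V(T)$ depend only on the values of $Y$ on $V(T)$. Relations \eqref{step}--\eqref{W2} and the next lemma are deterministic: they hold for any real array $Y$, with $G=LY$.

\begin{lemma}\label{l:hardy}
For every finite forest $T$,
\[
\sum_{v\in V(T)}Y_v^2\le C\sum_{I\in T}(W_I^2+g_I^2).
\]
\end{lemma}

\begin{proof}
Let $\delta_I$ be the oscillation of $Y_I$ on $I$. Since $\max_I|Y_I|\le|W_I|+\delta_I$, it suffices to bound $\sum_T\delta_I^2$. Choose $q$ with $(\lambda/2)^{2q}\le1/8$. Let $T_I$ be the set of descendants of $I$ in $T$ that lie exactly $q$ levels below $I$. For $J\in T_I$, relation \eqref{step} gives $\max_J|Y_J-\lambda^qY_I|\le e_J$, where $e_J$ is $\lambda^q$ times the sum of $g$ over $J$ and its $q-1$ nearest ancestors. In particular,
\[
\delta_J\le(\lambda/2)^q\delta_I+2e_J .
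\]
If $|T_I|\le2$, this implies $\sum_{T_I}\delta_J^2\le\frac12\delta_I^2+8\sum_{T_I}e_J^2$. If $|T_I|\ge3$, then two elements $J,J'$ of $T_I$ are at distance at least $2^{-q}|I|$. Comparing the values of $\lambda^qY_I$ at the points where $W_J$ and $W_{J'}$ are attained, we get
\[
(\lambda/2)^q\delta_I\le|W_J|+|W_{J'}|+e_J+e_{J'} .
\]
In both cases,
\[
\sum_{J\in T_I}\delta_J^2\le\tfrac12\delta_I^2+C\sum_{J\in T_I}(W_J^2+e_J^2).
\]
For $J$ of level less than $q$, the oscillation $\delta_J$ is at most $C$ times the sum of $g$ over $J$ and its ancestors. Sum these bounds over $T$, use $\sum e_J^2\le C\sum_Tg_I^2$, and move $\frac12\sum_T\delta_I^2$ to the left.
\end{proof}

Let $K>0$; its value will be fixed later. Call $I$ \emph{low} if $W_I\le K$ and \emph{high} otherwise. Let $\cT$ be the forest formed by the low intervals and their ancestors.

\begin{lemma}\label{l:tail}
The events $\Omega_+$ and $\{|\cT|<\infty\}$ coincide a.s. With constants depending also on $K$,
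\[
\P(|\cT|=n)\le e^{Cm-cn},\qquad n\ge0 .
\]
\end{lemma}

\begin{proof}
The function $u$ is uniformly continuous, and $\max_t|\zeta_{j,t}|=O(\sqrt j)$ a.s. Hence $\lambda^{-j}W_I-\min_{I\cap F}u\to0$ as $j\to\infty$, uniformly over $I$ of level $j$. So $\cT$ is finite if $\min_Fu>0$ and infinite if $\min_Fu<0$. The remaining case has probability zero by Lemma~\ref{l:near}.

For the bound we may assume that $n\ge\max\{1,\beta^2\}$. Put $\gamma:=Su$. For $I=[s,t]$ of level $j$, the Faber--Schauder expansion of $u$ on $I$ shows that
\[
|W_I-u_I|\le\eta_I:=|\zeta_{j,s}|+|\zeta_{j,t}|+\sum_{i\ge1}\lambda^{-i}\max\{|\gamma(r)|:\ r\in I,\ j(r)=j+i\}.
\]
Regard $\eta_I$ as a seminorm of the pair $(\zeta,\gamma)$. For square summable pairs, the Cauchy--Schwarz inequality gives $\sum_I\eta_I^2\le C(\|\zeta\|^2+\|\gamma\|^2)$. So, for a fixed forest $T$ of size $n$, the seminorm $\sum_T\eta_I$ is a supremum of countably many linear forms of norm at most $C\sqrt n$.

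Its value at the mean $(0,Sb)$ is at most $C\sqrt n\,\beta\le Cn$. Its value at the centered part $(\zeta,-SX)$ has expectation at most $Cn$, because the $i$th maximum in $\eta_I$ has expectation $O(\sqrt i)$. By Proposition~\ref{p:borell}, $\P(\sum_T\eta_I>Cn)\le e^{-3n}$ for a large enough $C$. In view of \eqref{count}, outside an event of probability at most $2^\ell e^{-n}$ we have $\sum_T\eta_I\le Cn$ for all forests $T$ of size $n$.

Suppose that this holds and $|\cT|=n$, so that a.s.\ all $u_I\ge0$. The leaves of $\cT$ are low, so they satisfy $u_I\le K+\eta_I$. Any other $I\in\cT$ has a child $J\in\cT$, and $u_I\le u_J/\lambda$. Therefore
\[
(1-\lambda^{-1})\sum_{I\in\cT}u_I\le(K+C)n .
\]
For a suitable constant $K'$, at least $n/2$ elements of $\cT$ then belong to $\cN$. Lemma~\ref{l:near} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:core}]
By Lemma~\ref{l:tail}, the probability in question equals $\sum_T\P(\cT=T)$, where $T$ runs over all finite forests, including the empty one. Fix $T$ with $|T|=n$.

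\smallskip
\emph{Step 1. Inclusion--exclusion.} Let $\partial T$ be the set of intervals outside $T$ that are roots or children of elements of $T$. Then $|\partial T|\le\ell+2n$. Let $A_T$ be the event that the leaves of $T$ are low and the elements of $\partial T$ are high. Call an interval outside $T\cup\partial T$ \emph{exceptional} if it is low and all its ancestors outside $T$ are high. On $A_T$, we have $\cT=T$ if and only if the number $\nu$ of exceptional intervals is zero.

Let $R$ run over the finite sets of intervals, disjoint from $T\cup\partial T$, for which $T':=T\cup\partial T\cup R$ is a forest. Let $R^*$ consist of the elements of $R$ with no child in $R$, and put
\[
A_{T,R}:=A_T\cap\{\text{the elements of $R^*$ are low and those of $R\setminus R^*$ are high}\}.
\]
On $A_T$, the map $R\mapsto R^*$ is a bijection from the sets $R$ for which $A_{T,R}$ occurs onto the finite sets of exceptional intervals. Thus $\sum_R\P(A_{T,R})=\E[2^\nu;A_T]$. If this sum is finite, then
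\begin{equation}\label{IE}
\P(\cT=T)=\sum_{r\ge0}\phi_r,\qquad \phi_r:=\sum_{|R|=r}(-1)^{|R^*|}\P(A_{T,R}).
\end{equation}

\smallskip
\emph{Step 2. A bound for real parameters.} Let $|R|=r$ and let $R^\circ$ be the set of parents of elements of $R$. Then $|R^\circ|\ge r/2$, and on $A_{T,R}$ all elements of $R^\circ$ are high. Choose a child $J(I)\in R$ of each $I\in R^\circ$. These children are distinct, and each of them is either low or in $R^\circ$. Hence
\[
\sum_{I\in R^\circ}(W_{J(I)}-K)\le\sum_{I\in R^\circ}(W_I-K).
\]
Summing \eqref{W1} over $R^\circ$, we obtain on $A_{T,R}$
\[
\sum_{J\in R}g_J\ge(\lambda-1)\sum_{I\in R^\circ}W_I\ge(\lambda-1)Kr/2 .
\]
The left side is the maximum of $4^r$ linear forms in $G$, each of norm at most $\sqrt{2r}$. So $\E\exp(\sum_Rg_J)\le e^{\beta^2+Cr}$, with $C$ independent of $K$. We now fix $K$ so large that Markov's inequality gives $\P(A_{T,R})\le e^{\beta^2-3r}$. By \eqref{count}, there are at most $4^{|\partial T|+r}$ sets $R$ of size $r$. This justifies \eqref{IE} and shows that
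\begin{equation}\label{real}
|\phi_r(\theta)|\le e^{C(m+n)-r}.
\end{equation}

\smallskip
\emph{Step 3. The region of integration.} Put $V:=V(T')$. The event $A_{T,R}$ has the form $\{(Y_v)_{v\in V}\in\mathcal{A}\}$, where the Borel set $\mathcal{A}\subset\R^V$ \emph{does not depend on} $\theta$. In this step and the next, all arrays and matrices are restricted to $V$. We claim that
\begin{equation}\label{coerc}
\|y\|^2\le C\bigl(|T'|+\|L_{\theta_0}y\|^2\bigr),\qquad y\in\mathcal{A}.
\end{equation}

Take $Y=y$ and $\lambda=\lambda(\theta_0)$, and put $\|g\|^2:=\sum_{T'}g_I^2\le2\|L_{\theta_0}y\|^2$. The set $T'':=T\cup R\cup R^\circ$ is a forest whose leaves are low. Apply \eqref{W1} to each of its other elements and one child of that element in $T''$. For the positive parts of the $W_I$ on $T''$ this gives
\[
\|W^+\|\le K|T''|^{1/2}+\lambda^{-1}(\|W^+\|+\|g\|).
\]
The negative parts vanish on $\partial T\cup R^\circ$. On $R$ we have $W_J^-\le g_J$ by \eqref{W1}, since the parent of $J$ is high. On $T$, relation \eqref{W2} gives $\|W^-\|\le\lambda^{-1}(\|W^-\|+\|g\|)$, since all children of elements of $T$ lie in $T\cup\partial T$.

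Hence $\sum_{T''}W_I^2\le C(|T'|+\|g\|^2)$, and Lemma~\ref{l:hardy} bounds $y$ on $V(T'')$. Each remaining element of $T'$ is a root or a child of an element of $T$. For a root we have $\max_I|Y_I|=g_I$, and for a child we use \eqref{step}. This proves \eqref{coerc}.

\smallskip
\emph{Step 4. Complex parameters.} The matrix $L$ is triangular with unit diagonal. So $\P(A_{T,R})$ is the value at $z=\theta$ of
\begin{equation}\label{int}
\det(2\pi Q_z)^{-1/2}\int_{\mathcal{A}}e^{-q_z(y)/2}\,dy,\qquad
q_z(y):=(L_zy-\mu_z)^\top Q_z^{-1}(L_zy-\mu_z).
\end{equation}
In $D_{\rho_2}$ we have $\|L_z-L_{\theta_0}\|+\|Q_z-Q_{\theta_0}\|\le C\rho_2$. For small $\rho_2$, Lemma~\ref{l:Q} shows that $\|Q_z^{-1}\|\le C$. The factor in front of the integral is then holomorphic and bounded by $C^{|V|}$. For $y\in\mathcal{A}$, it follows from \eqref{coerc} that
\begin{align*}
\Re q_z(y)&\ge c\|L_{\theta_0}y\|^2-C\rho_2\|y\|^2-C\beta\|y\|-C\beta^2\\
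&\ge c'\|y\|^2-C'(|T'|+\beta^2)
\end{align*}
with $c'>0$, provided that $\rho_2$ is small enough. The choice of $\rho_2$ does not depend on $T$, $R$, $F$, $\ell$ or $\beta$.

Thus \eqref{int} is holomorphic in $D_{\rho_2}$ and bounded there by $e^{C(|T'|+\beta^2)}$. Since $|T'|\le\ell+3n+r$, summation over $R$ gives
\begin{equation}\label{complex}
|\phi_r(z)|\le e^{C(m+n+r)},\qquad z\in D_{\rho_2}.
\end{equation}

\smallskip
\emph{Step 5. Summation.} By \eqref{real}, \eqref{complex} and the two-constants bound \eqref{two}, we have $|\phi_r|\le e^{C(m+n)-r/2}$ in a smaller polydisc $D_{\rho_3}$. Sum over $r$, and then over the at most $2^\ell4^n$ forests of size $n$. It follows that $\P(|\cT|=n)$ extends to $D_{\rho_3}$ with the bound $e^{C(m+n)}$. By Lemma~\ref{l:tail} and a second use of \eqref{two}, it is bounded by $e^{Cm-cn/2}$ in a still smaller polydisc $D_{\rho_1}$. In both uses of \eqref{two} the ratio of the two bounds does not involve $m$, so neither do the radii. Summing over $n$ proves the theorem.
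\end{proof}

\section{Time-changed stationary processes}\label{s:stat}

The fBm itself does not satisfy (A), because $B^H_0=0$. We will apply Theorem~\ref{t:core} to its stationary Lamperti transform.

Let $U^\theta=(U^\theta_s)_{s\in\R}$, $\theta\in\Theta$, be continuous zero-mean stationary Gaussian processes with covariance functions $r_\theta$. Call this family \emph{regular} if for every $\theta_0\in\Theta$ there are positive $\rho,\delta,c,C$ with the following properties.
\begin{itemize}
\item[(R1)] The function $r_\theta(s)$, $s>0$, has a holomorphic extension to $D_\rho\times\{s\ne0:|\arg s|<\delta\}$, the variance $r_\theta(0)$ extends to $D_\rho$, and on these sets
\[
|r_z(s)|\le Ce^{-c|s|},\qquad|r_z(s)-r_z(0)|\le C|s|^{2\Re H(z)}.
\]
\item[(R2)] The spectral density of $U^{\theta_0}$ at every $\omega\in\R$ is at least $c(1+|\omega|)^{-1-2H(\theta_0)}$.
\end{itemize}
These conditions strengthen the upper and the lower quasihelix inequalities assumed in \cite{BMNZ}. They are preserved if one appends to $\theta$ further parameters on which $U^\theta$ and $H$ do not depend.

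Let $\mathbb{T}$ be $[0,\infty)$ or $\R$. A function of $(z,s)\in D_\rho\times\mathbb{T}$ will be called \emph{admissible} if it is holomorphic in $z$, real for real $z$, and twice continuously differentiable in $s$. A \emph{time change} is an admissible function $\kappa_z(s)$ such that $\kappa'_z$ and $\kappa''_z$ are bounded on $D_\rho\times\mathbb{T}$ and $\inf_s\kappa'_{\theta_0}(s)>0$. Primes denote derivatives in $s$.

\begin{theorem}\label{t:stat}
Let $(U^\theta)$ be a regular family and $\kappa$ a time change on $D_\rho\times\mathbb{T}$. There exist $\rho_1>0$ and $C<\infty$ with the following property. For all integers $k_1<k_2$ in $\mathbb{T}$, all closed $F\subset[k_1,k_2]$ and all admissible $b$, the probability
\[
\P\bigl(U^\theta_{\kappa_\theta(s)}\le b_\theta(s)\ \text{for all }s\in F\bigr)
\]
extends to $D_{\rho_1}$ and is bounded there by $\exp\bigl(C\sum_{k=k_1}^{k_2-1}(1+\beta_k^2)\bigr)$. Here $\beta_k$ is the supremum of $|b|+|b''|$ on $D_\rho\times[k,k+1]$, assumed to be finite.
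\end{theorem}

\begin{proof}
Translating the time, we may take $[k_1,k_2]=[0,\ell]$. Write $h:=\Re H(z)$. Taylor's formula and the convergence of $\sum_j2^j2^{2jh}2^{-4j}$ give (B) with $\beta^2=C\sum\beta_k^2$. It remains to verify (A) for $X_s=U_{\kappa(s)}$, with constants independent of the interval.

\smallskip
\emph{The upper bound.} By Cauchy's estimates, $|\kappa'_z-\kappa'_{\theta_0}|\le C\|z-\theta_0\|$. After decreasing $\rho$, the difference $\kappa_z(t)-\kappa_z(s)$, $s<t$, lies in the sector $|\arg w|<\delta/2$ and has modulus comparable to $t-s$. So the covariance of $X$ extends to the symmetric kernel given by $R(s,t)=r_z(\kappa_z(t)-\kappa_z(s))$ for $s\le t$.

In this sector, (R1) and Cauchy's estimates give $|r_z^{(i)}(w)|\le C|w|^{2h-i}e^{-c|w|}$ for $1\le i\le4$. Hence, for $s\ne t$,
\begin{gather*}
|R(s,t)|\le Ce^{-c|s-t|},\qquad |R(s,t)-r_z(0)|\le C|s-t|^{2h},\\
|\partial_t^2R|\le C|s-t|^{2h-2}e^{-c|s-t|},\qquad|\partial_s^2\partial_t^2R|\le C|s-t|^{2h-4}.
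\end{gather*}
For any $x$ and any dyadic $t$ of level $k$, the first three bounds imply
\begin{equation}\label{one}
|\nabla_tR(x,\cdot)|\le C2^{-2kh}(1+2^k|x-t|)^{2h-2}e^{-c|x-t|}.
\end{equation}
Indeed, for $k=0$ use the first bound. For $k\ge1$ use the second if $|x-t|\le2^{1-k}$, and the third otherwise.

Let $s$ and $t$ have levels $j$ and $k=j+i$, $i\ge0$. If $j=0$ or $|s-t|\le2^{2-j}$, then \eqref{one} gives
\[
|\Sigma_z(s,t)|\le C2^{-ih}\sum_x(1+2^k|x-t|)^{2h-2}e^{-c|x-t|},
\]
where $x$ runs over the one or three points that enter $\nabla_s$. Otherwise the bound for the fourth derivative gives
\[
|\Sigma_z(s,t)|\le C2^{-i(2-h)}(2^j|s-t|)^{2h-4}.
\]
Sum these bounds over $s$ of level $j$ with $t$ fixed. The result is at most $C2^{-ih}$. The sum over $t$ of level $k$ with $s$ fixed is at most
\[
C2^{-ih}\sum_{n=1}^{2^i}n^{2h-2}+C2^{-i(1-h)}\le C(1+i)2^{-i\min\{h,1-h\}}.
\]
Both bounds are summable in $i$. Thus the symmetric matrix $\Sigma_z$ has bounded absolute row sums, and $\|\Sigma_z\|\le C$. Estimates of this kind for the fBm go back to \cite{CKR}.

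\smallskip
\emph{The lower bound.} Let $\theta=\theta_0$, and let $\|\cdot\|_{(\sigma)}$ denote the norm of the Sobolev space $W^{\sigma,2}(\R)$. Put $\Lambda(x):=(1-|x|)^+$. For a finitely supported real array $a=(a_t)$, set
\[
v:=\sum_jv_j,\qquad v_j(x):=2^{-jH}\sum_{j(t)=j}a_t\Lambda(2^j(x-t)),\qquad \alpha_j^2:=\sum_{j(t)=j}a_t^2 .
\]
Then $Sv=a$. Since $\widehat\Lambda(\omega)=O((1+|\omega|)^{-2})$, the $2\pi$-periodization of $(1+|\omega|)^{2\sigma}|\widehat\Lambda(\omega)|^2$ is bounded for $0\le\sigma<3/2$. For these $\sigma$, Parseval's identity gives $\|v_j\|_{(\sigma)}\le C2^{j(\sigma-H-1/2)}\alpha_j$.

Now let $\sigma=H+1/2$ and let $\epsilon>0$ be small. For $j\le k$,
\[
|\langle v_j,v_k\rangle_{(\sigma)}|\le\|v_j\|_{(\sigma+\epsilon)}\|v_k\|_{(\sigma-\epsilon)}\le C2^{-\epsilon(k-j)}\alpha_j\alpha_k .
\]
Hence $\|v\|_{(\sigma)}\le C\|a\|$.

Extend $\kappa$ linearly to the whole line if necessary, keeping $\kappa'$ continuous. Composition with $\kappa^{-1}$ is bounded on $L_2(\R)$ and on $W^{2,2}(\R)$. By interpolation it is bounded on $W^{\sigma,2}(\R)$. So $\tilde v:=v\circ\kappa^{-1}$ has $\|\tilde v\|_{(\sigma)}\le C\|a\|$. By (R2) and the spectral representation of $U$, there is a random variable $\xi$ with $\E\xi U_x=\tilde v(x)$ for all $x$ and $\E\xi^2\le C\|\tilde v\|_{(\sigma)}^2$. Then $\E\xi X_s=v(s)$, and
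\[
\|a\|^2=\langle a,Sv\rangle=\E\bigl[\xi\langle a,SX\rangle\bigr]\le C\|a\|\,\langle\Sigma a,a\rangle^{1/2}.
\]
This proves (A).
\end{proof}

We will also use a tail bound. For real $\theta$ near $\theta_0$ and all $k\in\mathbb{T}$,
\begin{equation}\label{gauss}
\P\Bigl(\max_{k\le s\le k+1}U^\theta_{\kappa_\theta(s)}>y\Bigr)\le Ce^{-cy^2},\qquad y\ge0 .
\end{equation}
It follows from Proposition~\ref{p:borell}, since the expected maxima are uniformly bounded by (R1) and \cite[Theorem~1(ii)]{BMNZ}.

\section{The expected maximum and its discrete approximations}\label{s:mean}

A \emph{regular self-similar family} is one of the form
\[
X^\theta_t=t^{H(\theta)}U^\theta_{-\ln t}\quad(t>0),\qquad X_0^\theta=0,
\]
where $(U^\theta)$ is regular. By \eqref{gauss} and the Borel--Cantelli lemma, $X^\theta$ is a.s.\ continuous at zero and $X^\theta_t/t\to0$ as $t\to\infty$. We show in Section~\ref{s:ex} that the fBms form such a family, with $\theta=H$.

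\begin{theorem}\label{t:mean}
{\rm(i)} Let $(X^\theta)$ be a regular self-similar family, $\theta_0\in\Theta$ and $p>0$. There exist $\rho_1>0$ and $C<\infty$ such that, for every closed $F\subset[0,1]$ containing $0$, the function
\[
\theta\mapsto\E\Bigl(\max_{t\in F}X^\theta_t\Bigr)^p
\]
extends to $D_{\rho_1}$ and is bounded there by $C$.

{\rm(ii)} The expected maximum $f(H)$ of the fBm is real-analytic on $(0,1)$. For every $\eta>0$, the bounds \eqref{main} hold uniformly on each compact subset of $(0,1)$.
\end{theorem}

\begin{remark}
It follows that, near $H=1/2$,
\[
f(H)=\sum_{k\ge0}c_k\Bigl(H-\frac12\Bigr)^k,\qquad c_k=\frac1{k!}\lim_{n\to\infty}\partial_H^kf(H,n)\Big|_{H=1/2}.
\]
Each derivative on the right is an expectation for a Gaussian random walk of $n$ steps, obtained by differentiating the density of $(B^H_{i/n})_{1\le i\le n}$. So one may discretize first, expand around the Brownian motion, and remove the discretization term by term.
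\end{remark}

\begin{proof}
(i) Put $M_0:=0$. For $j\ge1$, let $M_j$ be the maximum of $X^\theta$ over $\{0\}\cup(F\cap[e^{-j},1])$. By monotone convergence and the substitution $x=ye^{-jH}$,
\begin{align}
\E\Bigl(\max_FX^\theta\Bigr)^p&=\sum_{j\ge1}\int_0^\infty px^{p-1}\P(M_{j-1}\le x<M_j)\,dx\notag\\
&=\sum_{j\ge1}e^{-jpH(\theta)}\int_0^\infty py^{p-1}\phi_{j,y}(\theta)\,dy,\label{series}
\end{align}
where $\phi_{j,y}:=\P(M_{j-1}\le ye^{-jH})-\P(M_j\le ye^{-jH})$.

Both probabilities are of the type covered by Theorem~\ref{t:stat}. Here $\kappa(s)=s$, the time sets are fixed closed subsets of $[0,j]$, and the boundary is $ye^{H(s-j)}$. For this boundary $\sum_k\beta_k^2\le Cy^2$. So $\phi_{j,y}$ extends to a polydisc $D_\rho$ independent of $j$, $y$ and $F$, where $|\phi_{j,y}|\le e^{C(j+y^2)}$.

For real $\theta$, the event $\{M_{j-1}\le ye^{-jH}<M_j\}$ implies that $U_s>y/e$ for some $s\in[j-1,j]$. Hence $0\le\phi_{j,y}\le Ce^{-cy^2}$ by \eqref{gauss}. Now \eqref{two} gives
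\[
|\phi_{j,y}(z)|\le C\exp\bigl(-cy^2+C\epsilon(j+y^2)\bigr),\qquad z\in D_{\epsilon\rho}.
\]
The extension is measurable in $y$, since its Taylor coefficients at $\theta_0$ are limits of real difference quotients. For small $\epsilon$, the sum and the integrals in \eqref{series} converge absolutely and uniformly in $z\in D_{\epsilon\rho}$ and in $F$. This proves (i).

(ii) Analyticity and the first bound in \eqref{main} follow from (i) and Cauchy's estimates. Fix $H_0\in(0,1)$. By (i), the functions $\Delta_n$ extend to one disc $D_\rho$ around $H_0$ and are uniformly bounded there. We may take $\rho$ as small as we like. By \eqref{rate}, $|\Delta_n|\le Cn^{-H_0+2\rho}$ at the real points of $D_\rho$. Then \eqref{two} gives $|\Delta_n|\le Cn^{-H_0+2\rho+3\epsilon}$ in $D_{\epsilon\rho}$. Choose $\rho$ and $\epsilon$ with $3\rho+3\epsilon<\eta$. Cauchy's estimates yield the second bound in \eqref{main} for $|H-H_0|<\epsilon\rho/2$. A finite covering completes the proof.
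\end{proof}

\section{The distribution of the maximum and its location}\label{s:law}

For a regular self-similar family, we consider the process $X^\theta_t-at$ in two cases:
\[
\text{(a)}\quad t\in[0,1],\ a\in\R;\qquad\qquad\text{(b)}\quad t\in[0,\infty),\ a>0 .
\]
Let $M$ be its maximum and $\tau$ the point where the maximum is attained. By (R2), all increments of $X^\theta$ have positive variance. So $\tau$ is a.s.\ unique by Proposition~\ref{p:KP}.

\begin{theorem}\label{t:law}
Let $(X^\theta)$ be a regular self-similar family.

{\rm(i)} In both cases, $\P(M\le x)$ is jointly real-analytic in $(x,\theta,a)$ for $x>0$.

{\rm(ii)} The pair $(M,\tau)$ has a probability density on $(0,\infty)\times(0,1)$ in case {\rm(a)}, and on $(0,\infty)^2$ in case {\rm(b)}. This density is jointly real-analytic in its two arguments, $\theta$ and $a$.

{\rm(iii)} In case {\rm(a)}, the density of $\tau$ is jointly real-analytic in $(t,\theta,a)\in(0,1)\times\Theta\times\R$.
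\end{theorem}

\begin{remark}
By self-similarity, part (i) shows that the probability that $X^\theta_s-as$ exceeds $x>0$ by time $t>0$ is analytic in $(t,x,\theta,a)$. Hence so is the density of the first passage time. For the fBm, case (b) covers the infinite-horizon ruin probability.
\end{remark}

\begin{proof}
In the time $s=-\ln t$, a constant level $x$ becomes the boundary $xe^{Hs}$. Its rate of growth depends on $H$, which prevents the use of \eqref{two}. We choose a time scale in which the rate is constant.

Parametrize the interior of the time interval by $t=e^{-k(y)}$, $y\in\R$, where
\[
k(y):=\frac{\ln(1+e^y)}H\ \text{ in case (a)},\qquad
k(y):=\frac{\ln(1+e^y)}H-\frac{\ln(1+e^{-y})}{1-H}\ \text{ in case (b)}.
\]
Since $k'>0$, the inverse function $y(t)$ is analytic in $(t,\theta)$. Put
\[
\chi(y):=\tfrac34(1+3|y|)e^{-3|y|},\qquad\chi(\pm\infty):=0.
\]
This even $C^2$ function is the fundamental solution of the operator $(1-\partial_y^2/9)^2$. For $w,\varepsilon\in\R$, define
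\[
M_\varepsilon:=\max_t\bigl(X^\theta_t-at-\varepsilon\chi(y(t)-w)\bigr),\qquad
\Phi(\theta,a,x,w,\varepsilon):=\P(M_\varepsilon\le x).
\]

(i) We show that $\Phi$ is analytic near every point with $x>0$ and $\varepsilon=0$. Treat all five arguments as the parameter. In case (a), let $\mathbb{T}=[0,\infty)$ and $\sigma(s):=\ln(e^s-1)$. In case (b), let $\mathbb{T}=\R$ and $\sigma(s):=s$. Set $\kappa(s):=k(\sigma(s)+w)$. In the two cases, respectively,
\[
\kappa'(s)=\frac1{H(1-e^{-s}+e^{-s-w})},\qquad
\kappa'(s)=\frac1{H(1+e^{-s-w})}+\frac1{(1-H)(1+e^{s+w})}.
\]
So $\kappa$ is a time change on a small polydisc. Now $\Phi$ is the probability that $U_{\kappa(s)}\le b(s)$ on $\mathbb{T}$, where
\begin{equation}\label{bdry}
b(s):=\bigl(x+\varepsilon\chi(\sigma(s))\bigr)e^{H\kappa(s)}+ae^{-(1-H)\kappa(s)}.
\end{equation}
The function $\chi\circ\sigma$ does not depend on the parameters. It is bounded and has two bounded continuous derivatives. In case (a) this includes the point $s=0$, near which it equals $\frac34(e^s-1)^3(1-3\ln(e^s-1))$.

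In case (a), $e^{H\kappa}=1+e^w(e^s-1)$ and $e^{-(1-H)\kappa}$ is bounded. In case (b),
\begin{align*}
e^{H\kappa}&=(1+e^{s+w})(1+e^{-s-w})^{-H/(1-H)},\\
e^{-(1-H)\kappa}&=(1+e^{-s-w})(1+e^{s+w})^{-(1-H)/H}.
\end{align*}
In both cases, therefore, $|b|+|b''|\le Ce^{|s|}$ on a small polydisc, and $b\ge ce^{|s|}-C$ at its real points.

Let $\Phi_j$ be the probability that $U_{\kappa(s)}\le b(s)$ on $\mathbb{T}\cap[-j,j]$. By Theorem~\ref{t:stat}, all the $\Phi_j$ extend to one polydisc, where $|\Phi_j|\le\exp(Ce^{2j})$. By \eqref{gauss}, $|\Phi_{j+1}-\Phi_j|\le C\exp(-ce^{2j})$ at the real points. By \eqref{two}, the same bound with $c/2$ in place of $c$ holds on a smaller polydisc. Hence the $\Phi_j$ converge uniformly there, and $\Phi$ is analytic. Setting $\varepsilon=0$ proves (i).

(ii) First we exclude the boundary values. The process $U$ has a spectral density and is therefore ergodic. So a.s.\ $X_t>t^H$ for some arbitrarily small $t$, whence $M>0$ and $\tau>0$.

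In case (a) we must also exclude $\tau=1$. Let $\eta(s)$ be $U_s-U_0$ divided by its standard deviation, which by (R2) is at least $cs^H$ for $0<s\le1$. The event $\{\tau=1\}$ implies $U_s-U_0\le O(s)$ as $s\downarrow0$, and so $\limsup_{s\downarrow0}\eta(s)\le0$. For $0<2s\le t\le1$, condition (R1) gives
\[
|\E\eta(s)\eta(t)|\le C\,\frac{|r(t-s)-r(t)|+|r(0)-r(s)|}{s^Ht^H}\le C\bigl((s/t)^{1-H}+(s/t)^H\bigr).
\]
Thus $\eta(s),\eta(s^2),\ldots,\eta(s^n)$ are asymptotically independent as $s\downarrow0$. By Fatou's lemma, $\P(\tau=1)\le\P(\eta(1)\le1)^n$ for every $n$. Hence $\P(\tau=1)=0$.

We have $|M_\varepsilon-M|\le|\varepsilon|$. Since $\tau$ is unique, the derivative of $M_\varepsilon$ at $\varepsilon=0$ exists a.s.\ and equals $-\chi(y(\tau)-w)$. Let $\psi$ be continuous with compact support in $(0,\infty)$. Differentiating the identity $\int\psi(x)\Phi\,dx=\E\int_{M_\varepsilon}^\infty\psi(x)\,dx$, we get
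\[
\int\psi(x)\,\partial_\varepsilon\Phi|_{\varepsilon=0}\,dx=\E\bigl[\psi(M)\chi(y(\tau)-w)\bigr].
\]
Apply $(1-\partial_w^2/9)^2$ to both sides in the sense of distributions. It follows that $(M,y(\tau))$ has the density
\[
(1-\partial_w^2/9)^2\,\partial_\varepsilon\Phi(\theta,a,x,w,\varepsilon)\big|_{\varepsilon=0}
\]
at the point $(x,w)$. This function is analytic in all its variables. The analytic substitution $w=y(t)$ proves (ii).

(iii) Repeat the construction for case (a) with $k(y):=\ln(1+e^y)$. Now $\kappa(s)-s$ is bounded. The terms of \eqref{bdry} that contain $\varepsilon$ or $a$ are $O(e^{-cs})$, together with their first two derivatives.

Apply the decomposition \eqref{series} with $p=1$ to $\E M_\varepsilon$, taking for $M_j$ the positive part of the maximum over $s\in[0,j]$. For $x=ve^{-jH}$, the boundary \eqref{bdry} on $[0,j]$ has $\sum_k\beta_k^2\le C(1+v^2)$. For real parameters it is at least $cv-C$ on $[j-1,j]$. So both estimates in the proof of Theorem~\ref{t:mean}(i) remain valid, and $\E M_\varepsilon$ is analytic in $(\theta,a,w,\varepsilon)$. Hence
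\[
\E\chi(y(\tau)-w)=-\partial_\varepsilon\E M_\varepsilon|_{\varepsilon=0}
\]
is analytic. Applying $(1-\partial_w^2/9)^2$ gives the density of $y(\tau)$, and (iii) follows.
\end{proof}

The time change in part (i) depends on $H$ and maps the time interval onto a fixed set. It cannot do this for a general closed set of times. The next result shows that the obstacle is real: Theorem~\ref{t:mean}(i) has no analogue for distribution functions.

Let $\mathcal{F}$ be the complete metric space of closed subsets of $[0,1]$ containing $0$, with the Hausdorff distance.

\begin{theorem}\label{t:non}
Fix $x>0$. For all $F$ in a dense $G_\delta$ subset of $\mathcal{F}$, the function
\[
p_F(H):=\P\Bigl(\max_{t\in F}B^H_t\le x\Bigr)
\]
is not analytic at any point of $(0,1)$.
\end{theorem}

\begin{proof}
Take rational $H_0$ and $\rho>0$ with $[H_0-\rho,H_0+\rho]\subset(0,1)$, and an integer $A\ge1$. Let $\mathcal{F}'$ consist of those $F$ for which $p_F$ extends to the disc $D_\rho$ around $H_0$, with $|p_F|\le A$. By Baire's theorem, it suffices to show that each $\mathcal{F}'$ is closed and has empty interior.

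Lemma~\ref{l:near} applies to the Lamperti transform on $[0,j]$, by the proof of Theorem~\ref{t:stat}. It shows that the maximum over $F\cap[e^{-j},1]$ has no atom at $x$. Since $x>0$ and $j$ is arbitrary, neither has the maximum over $F$. So $p_F(H)$ is continuous in $F$ for each $H$, and $\mathcal{F}'$ is closed by Montel's theorem.

Suppose that $\mathcal{F}'$ has an interior point. Then it contains a finite set $F$ together with $F\cup\{t\}$ for all small $t>0$. The function
\[
\phi_t(H):=p_F(H)-p_{F\cup\{t\}}(H)=\P\Bigl(\max_FB^H\le x<B^H_t\Bigr)
\]
extends to $D_\rho$ with $|\phi_t|\le2A$. On the segment $[H_0+\rho/4,H_0+\rho/2]$,
\[
0\le\phi_t(H)\le\P(B^H_t>x)\le\exp\bigl(-\tfrac12x^2t^{-2H_0-\rho/2}\bigr).
\]
Apply Proposition~\ref{p:two} in a slightly smaller disc slit along this segment. It gives $\phi_t(H_0)\le2A\exp(-ct^{-2H_0-\rho/2})$.

On the other hand, consider the vector formed by $t^{-H_0}B^{H_0}_t$ and $B^{H_0}_s$, $s\in F\setminus\{0\}$. The covariances of its first coordinate with the others are $O(t^{H_0}+t^{1-H_0})$. So its covariance matrix has a non-degenerate limit as $t\to0$, and its density at $y$ is at least $ce^{-C\|y\|^2}$ for small $t$. Therefore $\phi_t(H_0)\ge c\exp(-Ct^{-2H_0})$. For small $t$ the two bounds contradict each other.
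\end{proof}

\section{Examples}\label{s:ex}

We check (R1) and (R2) for the three self-similar families considered in \cite{BMNZ}. Theorems~\ref{t:mean}(i) and~\ref{t:law} then apply to each of them. Below, $\widehat r(\omega):=\int e^{-i\omega s}r(s)\,ds$ is $2\pi$ times the spectral density.

\smallskip
\noindent{\bf 1.~Fractional Brownian motion.} The covariance of $U_s=e^{Hs}B^H_{e^{-s}}$ is, for $s>0$,
\begin{align*}
r_H(s)&=\cosh(Hs)-\tfrac12\bigl(2\sinh(s/2)\bigr)^{2H}\\
&=\tfrac12e^{-Hs}+\tfrac12e^{Hs}\bigl[1-(1-e^{-s})^{2H}\bigr].
\end{align*}
The second expression is holomorphic for $\Re s>0$. It decays exponentially in a narrow sector when $H$ is near a point of $(0,1)$. The first gives $r_H(s)-1=O(|s|^{2\Re H})$ near zero. This is (R1).

For $\Re w>H$, the beta integral gives
\[
2\int_0^\infty e^{-ws}r_H(s)\,ds=\frac{2w}{w^2-H^2}-\frac{\Gamma(2H+1)\Gamma(w-H)}{\Gamma(w+H+1)}.
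\]
Continue this identity to $w=i\omega$, take real parts and use the reflection formula. The result is the known expression
\[
\widehat r_H(\omega)=\frac{\pi\Gamma(2H+1)\sin(\pi H)\cosh(\pi\omega)}{(\sinh^2\pi\omega+\sin^2\pi H)\,|\Gamma(1+H+i\omega)|^2}.
\]
It is positive and continuous. By Stirling's formula it is asymptotic to $\Gamma(2H+1)\sin(\pi H)|\omega|^{-1-2H}$. So (R2) holds.

\smallskip
\noindent{\bf 2.~Sub-fractional Brownian motion.} Here $H\in(0,1)$ and
\[
\E X_tX_s=t^{2H}+s^{2H}-\tfrac12\bigl((t+s)^{2H}+|t-s|^{2H}\bigr).
\]
The stationary covariance is $r=r_H+q$, where
\begin{align*}
q(s)&=\cosh(Hs)-\tfrac12\bigl(2\cosh(s/2)\bigr)^{2H}\\
&=\tfrac12e^{-Hs}+\tfrac12e^{Hs}\bigl[1-(1+e^{-s})^{2H}\bigr].
\end{align*}
The function $q$ is even and holomorphic near zero, so (R1) follows as before. For (R2) we use the beta integral
\begin{equation}\label{beta}
\int e^{-i\omega s}\bigl(2\cosh(s/2)\bigr)^{2H}ds=\frac{\Gamma(-H+i\omega)\Gamma(-H-i\omega)}{\Gamma(-2H)},\qquad H<0 .
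\end{equation}
Subtract the Fourier transform of $e^{H|s|}$ from both sides. For $\omega\ne0$, the resulting identity continues analytically to all $H<1$. For $H\in(0,1)$ it shows that $\widehat q$ is $-1/2$ times the right side of \eqref{beta}. By the reflection formula,
\[
\widehat r(\omega)=\widehat r_H(\omega)\Bigl(1+\frac{\cos\pi H}{\cosh\pi\omega}\Bigr)\ge(1-|\cos\pi H|)\,\widehat r_H(\omega),
\]
which gives (R2).

\smallskip
\noindent{\bf 3.~Bi-fractional Brownian motion.} Here $\theta=(\alpha,\nu)\in(0,1)^2$, $H=\alpha\nu$, and
\[
\E X_tX_s=2^{-\nu}\bigl((t^{2\alpha}+s^{2\alpha})^\nu-|t-s|^{2H}\bigr).
\]
For $s>0$,
\begin{align*}
2^\nu r(s)&=(2\cosh\alpha s)^\nu-\bigl(2\sinh(s/2)\bigr)^{2H}\\
&=e^{Hs}\bigl[(1+e^{-2\alpha s})^\nu-(1-e^{-s})^{2H}\bigr],
\end{align*}
and (R1) follows as above. The difference $2^\nu r-2r_H=(2\cosh\alpha s)^\nu-2\cosh Hs$ is a Schwartz function. So $\widehat r\sim2^{1-\nu}\widehat r_H$ at infinity, and it remains to show that $\widehat r>0$.

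Write $1-(1-y)^\nu=\sum_{n\ge1}c_ny^n$, where $c_n>0$ and $\sum c_n=1$. Let $r_\alpha$ be the covariance from Example~1 with Hurst parameter $\alpha$. Then
\[
r(s)=\sum_{n\ge1}c_n\,r_\alpha(s)^n(\cosh\alpha s)^{\nu-n},
\]
and the series converges in $L_1(\R)$. By Example~1 and \eqref{beta}, each term is a product of functions with positive Fourier transforms. Hence $\widehat r>0$, and (R2) holds.

\section{Appendix: Classical results used in the proofs}

\begin{proposition}[Two-constants theorem, \cite{Ransford}]\label{p:two}
Let $\phi$ be holomorphic in a bounded plane domain and continuous on its closure. Suppose that $|\phi|\le A$ in the domain and $|\phi|\le a$ on a Borel subset $E$ of its boundary, where $0<a\le A$. Then $|\phi(w)|\le a^{\omega}A^{1-\omega}$, where $\omega$ is the harmonic measure of $E$ seen from $w$.
\end{proposition}

\begin{remark}
We mostly use the following consequence. Suppose that $\phi$ is holomorphic in $D_\rho$, that $|\phi|\le A$ there, and that $|\phi|\le a\le A$ at the real points. Then
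\begin{equation}\label{two}
|\phi(z)|\le a\,(A/a)^{3\epsilon},\qquad z\in D_{\epsilon\rho},\quad0<\epsilon\le1/3 .
\end{equation}
To see this, write $z=x+iy$ and apply the proposition to $w\mapsto\phi(x+wy/(2\epsilon))$ in the upper half of the unit disc. The semicircle has harmonic measure $\frac4\pi\arctan2\epsilon<3\epsilon$ at the point $w=2\epsilon i$.
\end{remark}

\begin{proposition}[Borell--TIS inequality, {\cite[Theorem~2.1.1]{AT}}]\label{p:borell}
Let $Z$ be the a.s.\ finite supremum of a countable family of jointly Gaussian zero-mean variables with variances at most $\sigma^2$. Then $\P(Z>\E Z+x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$.
\end{proposition}

\begin{proposition}[Cameron--Martin formula, \cite{Bogachev}]\label{p:CM}
Let a continuous process $X$ on a compact interval and a random variable $\xi$ be jointly Gaussian with zero means, and put $h(t):=\E\xi X_t$. Then, for every Borel set $E$ of continuous paths,
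\[
\P(X\in E+h)=\E\bigl[\I_E(X)\exp\bigl(-\xi-\tfrac12\E\xi^2\bigr)\bigr].
\]
\end{proposition}

\begin{proposition}[Uniqueness of the maximizer, {\cite[Lemma~2.6]{KP}}]\label{p:KP}
Let $Z$ be a continuous Gaussian process on a $\sigma$-compact metric space, with $\operatorname{Var}(Z_t-Z_s)>0$ for $s\ne t$. Then a.s.\ $Z$ attains its supremum at no more than one point.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{BDR} K. Bisewski, K. D\c{e}bicki and T. Rolski. Derivatives of sup-functionals of fractional Brownian motion evaluated at $H=1/2$. \emph{Electron. J. Probab.} 27 (2022); arXiv:2110.08788.

\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. Amer. Math. Soc., 1998.

\bibitem{BMNZ} K. Borovkov, Yu. Mishura, A. Novikov and M. Zhitlukhin. Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics} 89 (2017), 21--37; arXiv:1508.00099.

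\bibitem{BMNZ2} K. Borovkov, Yu. Mishura, A. Novikov and M. Zhitlukhin. New and refined bounds for expected maxima of fractional Brownian motion. \emph{Statist. Probab. Lett.} 137 (2018); arXiv:1612.07842.

\bibitem{CKR} Z. Ciesielski, G. Kerkyacharian and B. Roynette. Quelques espaces fonctionnels associ\'es \`a des processus gaussiens. \emph{Studia Math.} 107 (1993), 171--204.

\bibitem{DHR} K. D\c{e}bicki, E. Hashorva and T. Rolski. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

\bibitem{DW1} M. Delorme and K.~J. Wiese. Maximum of a fractional Brownian motion: analytic results from perturbation theory. \emph{Phys. Rev. Lett.} 115 (2015), 210601.

\bibitem{DW2} M. Delorme and K.~J. Wiese. Perturbative expansion for the maximum of fractional Brownian motion. \emph{Phys. Rev. E} 94 (2016), 012134.

\bibitem{GP} A. Georgakopoulos and C. Panagiotis. Analyticity results in Bernoulli percolation. \emph{Mem. Amer. Math. Soc.} 288 (2023).

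\bibitem{HH} J. Hermon and T. Hutchcroft. Supercritical percolation on nonamenable graphs: isoperimetry, analyticity, and exponential decay of the cluster size distribution. \emph{Invent. Math.} 224 (2021), 445--486.

\bibitem{Kesten} H. Kesten. Analyticity properties and power law estimates of functions in percolation theory. \emph{J. Stat. Phys.} 25 (1981), 717--756.

\bibitem{KP} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18 (1990), 191--219.

\bibitem{LN} N. Lanjri Zadi and D. Nualart. Smoothness of the law of the supremum of the fractional Brownian motion. \emph{Electron. Commun. Probab.} 8 (2003), 102--111.

\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.

\bibitem{RT} A. Richard and D. Talay. Lipschitz continuity in the Hurst parameter of functionals of stochastic differential equations driven by a fractional Brownian motion. arXiv:1605.03475.

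\bibitem{SW} T. Sadhu and K.~J. Wiese. Functionals of fractional Brownian motion and the three arcsine laws. arXiv:2103.09032.

\bibitem{WW} B. Walter and K.~J. Wiese. Sampling first-passage times of fractional Brownian motion using adaptive bisections. \emph{Phys. Rev. E} 101 (2020), 043312.

\bibitem{WMR} K.~J. Wiese, S.~N. Majumdar and A. Rosso. Perturbation theory for fractional Brownian motion in presence of absorbing boundaries. \emph{Phys. Rev. E} 83 (2011), 061141.

\end{thebibliography}

\end{document}
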